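# The Minimax Sample Complexity of Monte Carlo Search in Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized pruning evaluates a uniform game tree with $M$ leaves by reading on the order of $M^\alpha$ of them, where $\alpha\approx0.754$ for binary trees, and Saks and Wigderson (1986) showed that this is optimal. Monte Carlo tree search faces a harder problem, since a leaf returns only a random payoff with an unknown mean. The known worst-case bounds for this problem differ by a power of $M$. We close the gap. For a fixed branching factor, estimating the value of the game to accuracy $\varepsilon$ with failure probability $e^{-L}$ takes
$$\Theta\big(\varepsilon^{-2}(M^\alpha+\sqrt M\,L)\big)$$
samples in expectation. If the number of samples must be fixed in advance, it takes
$$\Theta\big(\varepsilon^{-2}(M^\alpha L^{1-\alpha}+\sqrt M\,L)\big).$$
The same rates govern the choice of an $\varepsilon$-optimal move, and no logarithmic factors are hidden. For value estimation we also determine the dependence on the branching factor up to absolute constants. Unlike in multi-armed bandits, the minimax cost of a fixed budget can exceed that of fixed confidence by a power of the problem size.

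**Keywords:** Monte Carlo Tree Search; Game Trees; Pure Exploration; Sample Complexity

## 1. Introduction

Consider a zero-sum game in which two players, Max and Min, alternate for $D$ moves, with $b$ choices at each move. Each of the $M=b^D$ leaves carries an unknown distribution on $[0,1]$, such as the outcome of a random playout. Let $V$ be the minimax value of the leaf means. A learner samples leaves adaptively and reports $\hat V$. We ask how many samples are needed to ensure that
$$\mathbb P\big(|\hat V-V|>\varepsilon\big)\le\delta \tag{1}$$
for every such game, and how many are needed to recommend an $\varepsilon$-optimal first move.

The noiseless version is classical. A deterministic search can be forced to read every leaf, although about $\sqrt M$ leaves suffice to prove what the value is (Knuth and Moore, 1975). Snir (1985) showed that randomization helps. For win/loss payoffs, Saks and Wigderson (1986) found the optimal expected cost to be of order $M^\alpha=\lambda^D$, where
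$$\lambda:=\frac{b-1+\sqrt{b^2+14b+1}}{4},\qquad \alpha:=\log_b\lambda. \tag{2}$$
Santha (1995) extended their lower bound to algorithms that may err.

Noisy leaves became central with UCT (Kocsis and Szepesvári, 2006). Variants of UCT converge at the parametric rate on a fixed tree (Shah et al., 2020; Dam et al., 2024), but UCT and AlphaZero's rule can need super-exponentially many simulations in the depth (Orseau and Munos, 2024). The sampling model above was studied by Teraoka et al. (2014), Garivier et al. (2016), Huang et al. (2017), and Kaufmann and Koolen (2017). Their finite-sample guarantees sum inverse squared gaps over the leaves, and so grow at least linearly in $M$ in the worst case. Kaufmann and Koolen observed that the sampling proportions in their lower bound are sparse, as in pruning, and left open how to exploit this. Nameki et al. (2026) treat the comparison of $V$ with a threshold in the limit $\delta\to0$ on a fixed instance.

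Standard arguments give a partial answer. Running randomized pruning on accurately estimated leaves gives an upper bound. Santha's theorem and a change of measure give a lower bound. For fixed $b$, the optimal expected number of samples therefore lies between
$$M^\alpha+\varepsilon^{-2}\sqrt M\log(1/\delta)\qquad\text{and}\qquad \varepsilon^{-2}M^\alpha\log(M/\delta). \tag{3}$$
For small $\varepsilon$, even the exponent of $M$ is undetermined.

The obstacle is that weak evidence is cheap. With $n\ll\varepsilon^{-2}$ samples, a learner can guess on which side of a threshold a leaf lies with advantage $\varepsilon\sqrt n$. This is far more than the fraction $n\varepsilon^2$ of the full price that it has paid. Such evidence improves move ordering, and a constant saving at each level would change the exponent. For some partial Boolean functions, weak queries do give an asymptotic saving (Ben-David and Blais, 2020).

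This paper resolves the question. Its contributions are the following.

1. We prove that $\Omega(M^\alpha/\varepsilon^2)$ samples are necessary. A parity hidden in the last two levels of the game removes the benefit of weak evidence.
2. We give a search that attains this bound with no logarithmic overhead. Higher confidence costs only an additive $\varepsilon^{-2}\sqrt M\log(1/\delta)$.
3. We determine the complexity under a fixed budget, where an additional factor $\log^{1-\alpha}(1/\delta)$ multiplies $M^\alpha$.

Thus neither side of (3) is tight.

## 2. System Model

The tree is complete and $b$-ary, of depth $D$. Max moves at the root, and the players alternate. The *height* of a node is its distance from the leaves, and its *mover* is the player who moves there. Sampling leaf $z$ returns an independent draw in $[0,1]$ with mean $\mu_z$. We write $V(v)$ for the minimax value of node $v$, and $V$ for that of the root.

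**Definition 1 (Strategy).** A strategy of a player at $v$ keeps one child wherever that player moves and all children wherever the opponent moves. We identify it with its owner and its set of leaves $\sigma$. Its *guarantee* $g(\sigma)$ is $\min_{z\in\sigma}\mu_z$ if Max owns it, and $\max_{z\in\sigma}\mu_z$ if Min owns it.

A guarantee of Max is at most $V(v)$, and a guarantee of Min is at least $V(v)$. At height $h$ we have $|\sigma|\le b^{\lceil h/2\rceil}$.

**Definition 2 (Tasks).** The *value task* is to output $\hat V$ with $|\hat V-V|\le\varepsilon$. The *move task* is to output a child $a$ of the root with $V(a)\ge V-\varepsilon$. The *strategy task* is to output root strategies $\sigma$ of Max and $\tau$ of Min with $g(\tau)-g(\sigma)\le\varepsilon$.

A solution of the strategy task solves the move task, through the first move of $\sigma$.

**Definition 3 (Sample complexity).** Consider randomized algorithms that solve a task with probability at least $1-\delta$ on every instance. Then $N_{\rm conf}$ is the infimum of their worst-case expected numbers of samples, and $N_{\rm bud}$ is the smallest number of samples that one of them never exceeds.

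**Definition 4 (Shortfall).** Given a threshold $\theta$, the shortfall $s(\sigma)$ is $\theta-g(\sigma)$ for a strategy of Max, and $g(\sigma)-\theta$ for a strategy of Min. We call $\sigma$ *$t$-valid* if $s(\sigma)\le t$.

Strategies at the children of $v$ can be *assembled* into a strategy at $v$. If one of them belongs to the mover at $v$, take the first such strategy. Otherwise take their union, which belongs to the opponent. Assembling $t$-valid strategies gives a $t$-valid strategy.

Throughout, $b\ge2$, $D\ge3$, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$. We put
$$L:=\log(1/\delta),\qquad S:=b^{\lceil D/2\rceil},\qquad r:=b/\lambda=b^{1-\alpha}.$$
The number $\lambda$ is the positive root of $\lambda^2=b+(b-1)\lambda/2$. It follows that
$$\frac{b+1}2<\lambda<b,\qquad 1<r<2,\qquad r+\frac{b-1}2=\lambda,\qquad \lambda^2\ge\frac{11}{8}b. \tag{4}$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

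## 3. The Search Algorithm

The algorithm compares $V$ with a sequence of thresholds. Fix a threshold $\theta$ and a tolerance $\eta\in(0,1]$. An *$(\eta,\rho)$-estimate* of a number is within $\eta$ of it with probability at least $1-\rho$. Shortfalls are estimated by the procedure of Lemma 1 below. Every estimate and every subroutine call uses fresh samples.

**Pruning with verification.** Put $t_h:=\eta h/(h+1)$. At a node $v$ of height $h\ge2$, the routine $\mathrm{Solve}(v,\eta)$ repeats two steps until it returns.

(i) *Propose.* If $h=2$, obtain $\sigma$ from Lemma 2 with tolerance $t_1$. If $h>2$, call $\mathrm{Solve}(\cdot,\eta)$ on the children in uniformly random order, stopping as soon as one returns a strategy of the mover at $v$. Assemble the results into $\sigma$.

(ii) *Check.* Compute a $\big((t_h-t_{h-1})/2,\ 2^{-h-1}/b\big)$-estimate of $s(\sigma)$. Return $\sigma$ if the estimate is at most $(t_{h-1}+t_h)/2$.

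Step (i) is the randomized pruning of Snir and of Saks and Wigderson. Interleaving a search with increasingly reliable checks appears in Feige et al. (1994) and Høyer et al. (2003).

A *block* $B$ is a nonempty set of siblings of height at least two. We regard it as an extra node between those siblings and their parent, with the same mover as the parent. This changes no values or strategies. The routine $\mathrm{Search}(B,\eta)$ runs Solve on every member of $B$ and assembles the results. If it is about to exceed eight times the bound on its expected cost given by Lemma 3, it returns an arbitrary strategy.

**The threshold test with fixed confidence.** Let $\rho\le1/8$. For $j=1,2,\dots$, let $\sigma$ be the result of Search on the block of all children of the root, with tolerance $\eta/2$. Compute an $(\eta/4,\rho2^{-j})$-estimate of $s(\sigma)$. If it is at most $3\eta/4$, return $\sigma$ and name its owner.

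**The threshold test with a fixed budget.** Let $\rho\le1/8$, $\ell:=\log(1/\rho)$ and $n:=\lceil11\ell\rceil$. First choose blocks:

- If $\ell\ge b^{D-2}$, each node of height two is a block.
- Otherwise put $k:=\lfloor\log_b\ell\rfloor$, and divide the children of each node at depth $k$ into $\lfloor\ell/b^k\rfloor$ blocks, as evenly as possible.

In both cases there are at most $\ell$ blocks. Each block holds a *candidate*, drawn by $\mathrm{Search}(B,\eta/2)$. A *trial* of a candidate computes an $(\eta/4,1/8)$-estimate of its shortfall, and is passed if the estimate is at most $3\eta/4$. The candidate's index is
$$I:=1+\#\{\text{trials passed}\}-\#\{\text{trials failed}\}. \tag{5}$$
The test runs $2n$ rounds. In each round it does the following.

(i) Assemble the candidates upward into a strategy at the root.

(ii) Run one trial of each candidate that is part of this strategy.

(iii) Replace each candidate whose index is zero by a new call to Search.

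At the end it names a player who owned the root strategy in at least $n$ rounds. If it would ever make more than $n$ calls to Search in total, it stops and names either player.

In units of $\log7$, the index (5) is the log-likelihood ratio between pass probabilities $7/8$ and $1/8$, plus a bias in favor of the candidate's owner. Biasing a likelihood toward the more rewarding hypothesis, and collecting data only under the resulting decision, is the technique of Kumar and Becker (1982); see Mete et al. (2020) for an index formulation. Repeatedly checking and repairing a certificate was used by Kenyon and Yao (1990) against a bounded number of false answers.

**Bisection.** Let $J$ be the least integer with $(3/4)^J\le\varepsilon$, and start from the interval $[0,1]$. At stage $i=0,\dots,J-1$ the interval has length $u_i=(3/4)^i$. Run a threshold test at its midpoint, with $\eta=u_i/4$ and $\rho=\delta2^{-(J-i)}$. Delete the lowest quarter of the interval if Max is named, and the highest quarter otherwise. Output the final midpoint as $\hat V$.

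## 4. Preliminary Results

The lemmas of this section are proved in the appendices. The first is median elimination (Even-Dar et al., 2006), in a form that can be nested.

**Lemma 1.** Let $\eta\le1$ and $\rho\le1/2$. Suppose that for all $\eta'\le\eta$ and $\rho'\le\rho$, each of $x_1,\dots,x_n$ has an $(\eta',\rho')$-estimate using at most $K\eta'^{-2}\log(1/\rho')$ samples. Then $CnK\eta^{-2}\log(1/\rho)$ samples suffice to output $\hat\imath$ and $\hat x$ such that, with probability at least $1-\rho$, both $x_{\hat\imath}$ and $\hat x$ are within $\eta$ of $\max_i x_i$. The same holds for the minimum.

Leaf means satisfy the hypothesis with $K=C$, by Hoeffding's inequality. Hence an $(\eta,\rho)$-estimate of $s(\sigma)$ costs at most
$$C|\sigma|\eta^{-2}\log(1/\rho). \tag{6}$$

**Lemma 2.** At a node of height two, for $t\le1$, at most $Cb^2/t^2$ samples suffice to find a strategy that is $t$-valid with probability at least $7/8$.

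**Lemma 3.** At height $h\ge2$, $\mathrm{Solve}(v,\eta)$ takes at most $C\lambda^h/\eta^2$ samples in expectation, and its output is $\eta$-valid with probability at least $1-2^{-h-2}/b$. Consequently, if the members of $B$ have height $h$, then $\mathrm{Search}(B,\eta)$ takes at most $C|B|\lambda^h/\eta^2$ samples and is $\eta$-valid with probability at least $3/4$.

**Lemma 4.** With probability at least $1-\rho$, the fixed-confidence test returns an $\eta$-valid root strategy. Its expected cost is at most $C\eta^{-2}(M^\alpha+S\ell)$, where $\ell=\log(1/\rho)$. With probability at least $1-\rho$, the fixed-budget test names a player who has an $\eta$-valid root strategy. Its cost never exceeds $C\eta^{-2}(M^\alpha\ell^{1-\alpha}+S\ell)$.

We turn to the tools for the lower bounds. Put $\Delta:=3\varepsilon\le1/4$. We use Bernoulli leaves with means $1/2\pm\Delta$. The Kullback–Leibler divergence between these two laws, in either direction, is
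$$\kappa:=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2=144\varepsilon^2. \tag{7}$$
We say that Max *wins* a node of value $1/2+\Delta$, and Min wins a node of value $1/2-\Delta$.

A *protocol* is a randomized sampling algorithm with finitely many possible outputs and a bounded number $N$ of samples. Its *transcript* lists the leaves sampled, the outcomes and the output. A *prior* is a distribution on leaf means.

**Definition 5 (Hard pair).** Two priors $(\pi^0,\pi^1)$ on a set of leaves are *$(u^0,u^1)$-hard* if every protocol satisfies
$$\mathbb E^xN\ \ge\ u^x\,\mathrm{TV}(P^0,P^1),\qquad x=0,1,$$
where $P^x$ is the law of the transcript under $\pi^x$.

This requires cost to be linear in advantage. Ben-David et al. (2022) identified the role of such linear tradeoffs in composition. The next lemma shows that they obey the Saks–Wigderson recursion with no loss. As in Göös and Jayram (2016), the proof compares with inputs in which two children are changed.

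**Lemma 5.** Take $n\ge1$ disjoint copies of a $(u^0,u^1)$-hard pair. Let $\Pi^0$ draw all copies independently from $\pi^0$. Let $\Pi^1$ do the same, except that one uniformly chosen copy is drawn from $\pi^1$. Then $(\Pi^0,\Pi^1)$ is $\big(nu^0,\ u^1+\frac{n-1}2u^0\big)$-hard.

A single leaf is only $O(1/\varepsilon)$-hard, since one sample gives advantage $2\Delta$. To obtain $1/\varepsilon^2$, we start the recursion from a parity at height two.

**Lemma 6.** Put $Q_h:=\lambda^h/(108\kappa)$. Every node of height $h\ge2$ has an $(rQ_h,Q_h)$-hard pair of priors on its leaves such that the mover always loses under the first and always wins under the second.

The last lemma is an XOR lemma, proved by a martingale argument in the manner of Drucker (2012).

**Lemma 7.** Take $m$ distinct nodes of height $h\ge2$. Let $y_1,\dots,y_m$ be independent uniform bits. Draw the leaves below node $i$, independently, from the prior of Lemma 6 under which Max wins if $y_i=1$ and loses if $y_i=0$. If a protocol takes at most $mQ_h/100$ samples and outputs a bit $\hat F$, then
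$$\Big|\,\mathbb E\Big[\hat F\prod_{i=1}^m(2y_i-1)\Big]\Big|\le4^{-m}.$$

## 5. Sample Complexity Analysis

We can now state and prove the main result.

**Theorem 8.**

(a) For each of the three tasks,
$$N_{\rm conf}\asymp\frac{M^\alpha+SL}{\varepsilon^2}.$$

(b) For the value task,
$$N_{\rm bud}\asymp\frac{M^\alpha L^{1-\alpha}+SL}{\varepsilon^2}.$$
The lower bound in (b) holds for all three tasks. The upper bound holds for the move task after multiplication by $b$.

**Proof.**

*(i) Upper bounds.* By Lemma 4, all tests in the bisection are correct with probability at least $1-\delta$. A correct test that names Max shows $V\ge\theta-\eta$, and one that names Min shows $V\le\theta+\eta$. So every interval contains $V$, and the last has length at most $\varepsilon$.

With fixed confidence, keep the last strategy returned for each player, or an arbitrary one if none was returned. Their guarantees lie in the final interval. This solves the strategy task, and hence the move task.

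At stage $i=J-j$ we have $\eta\ge(\varepsilon/4)(4/3)^{j-1}$ and $\ell\le(1+j)L$. Since $\sum_{j\ge1}(1+j)(9/16)^{j-1}$ converges, summing the costs in Lemma 4 gives both displayed upper bounds.

For the move task with a fixed budget, the value of a child of the root can be estimated by running the algorithm on a tree made of $b$ copies of that child. For failure probabilities $\rho'\le\delta$, this meets the hypothesis of Lemma 1 with $K=C(M^\alpha L^{-\alpha}+S)$. Apply that lemma to the $b$ children.

*(ii) Reduction to one bit.* For the lower bounds, let all leaves below the first child of the root be Bernoulli$(1/2)$. Let the others be Bernoulli$(1/2\pm\Delta)$. Put $F=1$ if Max wins one of the other $b-1$ children, and $F=0$ otherwise.

Then $V=1/2+F\Delta$. The first move is the only $\varepsilon$-optimal move if $F=0$, and it is not $\varepsilon$-optimal if $F=1$. A correct algorithm for any of the tasks therefore gives a bit $\hat F$ with $\mathbb P(\hat F\ne F)\le\delta$ on all these instances. Samples from leaves with known laws can be simulated, so we disregard them. Let $\bar N<\infty$ bound the algorithm's expected number of samples on every instance.

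*(iii) The cost of search.* Stop the algorithm before it exceeds $8\bar N$ samples. The result is a protocol with error at most $1/4$. Apply Lemma 5 to the $b-1$ children, using the priors of Lemma 6 with label 1 meaning that Max wins. Then $F=x$ under $\Pi^x$, so the two transcript laws are at total variation distance at least $1/2$. Hence
$$\bar N\ \ge\ \tfrac12(b-1)Q_{D-1}\ \ge\ cM^\alpha/\varepsilon^2. \tag{8}$$

*(iv) The cost of confidence.* Fix a strategy of Min at each of the $b-1$ children, and let $\tau$ be their union. Then $|\tau|=(b-1)S/b\ge S/2$. Give the leaves of $\tau$ mean $1/2-\Delta$, and the other leaves below these children mean $1/2+\Delta$. Here $F=0$.

Raising any one leaf $z\in\tau$ to $1/2+\Delta$ makes $F=1$, because at every Min node above $z$, all the other children are already won by Max. Let $N_z$ count the samples of $z$. Lemma 10 gives $\kappa\,\mathbb EN_z\ge\log(1/(2.4\delta))\ge L/2$. Summing over $\tau$,
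$$\bar N\ \ge\ cSL/\varepsilon^2. \tag{9}$$
Together, (8) and (9) prove the lower bound in (a). Both also apply to $N_{\rm bud}$.

*(v) The cost of a fixed budget.* It remains to show $N_{\rm bud}\ge cM^\alpha L^{1-\alpha}/\varepsilon^2$. Put $k:=\lfloor\log_bL\rfloor$, so that $L^{1-\alpha}\le r^{k+1}\le2r^k$. If $k=0$, the claim follows from (8). If $k\ge D-1$, then $M^\alpha L^{1-\alpha}=L(M/L)^\alpha\le bL\le SL$, and it follows from (9).

Suppose that $1\le k\le D-2$. Use the distribution of Lemma 7 on the $m=(b-1)b^{k-1}$ nodes at depth $k$ outside the first subtree. Then $F$ is an AND–OR formula in which each $y_i$ appears exactly once.

We use the parity argument of Rivest and Vuillemin (1976). An AND of functions $f_j$ is $\prod_jf_j$, and an OR is $1-\prod_j(1-f_j)$. By induction, the multilinear polynomial for $F$ has coefficient $\pm1$ on $y_1\cdots y_m$. Every other monomial is orthogonal to $\chi:=\prod_i(2y_i-1)$, so $|\mathbb E[F\chi]|=2^{-m}$.

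If the budget were at most $mQ_{D-k}/100$, Lemma 7 would give
$$\mathbb P(\hat F\ne F)\ \ge\ \big|\mathbb E[(F-\hat F)\chi]\big|\ \ge\ 2^{-m}-4^{-m}\ \ge\ 2^{-m-1}\ >\ \delta,$$
where the last step uses $m+1\le b^k\le L$. This is a contradiction. Since $m\ge b^k/2$,
$$N_{\rm bud}\ \ge\ c\,b^k\lambda^{D-k}/\varepsilon^2\ =\ c\,M^\alpha r^k/\varepsilon^2\ \ge\ \tfrac c2\,M^\alpha L^{1-\alpha}/\varepsilon^2. \qquad\blacksquare$$

**Corollary 9.** With a budget of $N\ge M^\alpha$ samples, the minimax value of $\mathbb E|\hat V-V|$ is $\asymp\sqrt{M^\alpha/N}$.

**Proof.** Run the fixed-budget algorithm with $\delta=1/8$. If the first incorrect test occurs at stage $J-j$, the final error is at most $u_{J-j}\le\varepsilon(4/3)^j$. This event has probability at most $2^{-j}/8$. The expected error is therefore at most $2\varepsilon$, at cost $CM^\alpha/\varepsilon^2$. Choose $\varepsilon$ to make this cost $N$. If that requires $\varepsilon>1/12$, the upper bound is trivial.

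Conversely, expected error at most $\varepsilon/8$ implies (1) with $\delta=1/8$. This contradicts (8) when $\varepsilon$ is a small enough multiple of $\sqrt{M^\alpha/N}$. $\blacksquare$

## 6. Concluding Remarks

The Saks–Wigderson exponent also governs learning in game trees. At constant confidence, noise multiplies the cost of pruning by order $\varepsilon^{-2}$. Weak evidence does not lower the exponent, and avoiding the accumulation of errors requires no factor $\log M$. By duplicating subtrees, the upper bounds extend to every alternating game with at most $b$ moves per position and depth at most $D$.

The two formulations separate. For fixed $b$ and $L=M^{\alpha-1/2}$, a fixed budget costs more than fixed confidence by a factor of order $M^{(\alpha-1/2)(1-\alpha)}$. The exponent $1-\alpha$ agrees with the tail bounds of Ali Khan and Neininger (2004) for the running time of Snir's noiseless algorithm. Theorem 8 shows that no sampling algorithm can improve it.

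Under a fixed budget, our bounds for the move task differ by a factor of order $b$, and for the strategy task we have proved only the lower bound. The optimal rate for a given irregular tree also remains open.

## Appendix A. Proof of Lemma 1

Put $\eta_j=(\eta/12)(3/4)^j$ and $\rho_j=\rho2^{-j}/6$. In round $j\ge1$, as long as $n_j\ge2$ indices survive, compute an $(\eta_j,\rho_j)$-estimate for each and keep the highest $\lceil n_j/2\rceil$.

The best surviving value can drop by more than $2\eta_j$ only if its own estimate is inaccurate, or all retained estimates are inaccurate. By Markov's inequality, this has probability at most $3\rho_j$. So with probability at least $1-\rho/2$, the last survivor $\hat\imath$ is within $\sum_j2\eta_j\le\eta/2$ of the maximum. Let $\hat x$ be an $(\eta/2,\rho/2)$-estimate of $x_{\hat\imath}$.

Since $n_j\le4n2^{-j}$, the total cost is at most
$$CnK\eta^{-2}\sum_{j\ge1}(8/9)^j\big(j+\log(1/\rho)\big)\le CnK\eta^{-2}\log(1/\rho). \qquad\blacksquare$$

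## Appendix B. Proof of Lemma 2

By symmetry, let Max move at $v$. Apply Lemma 1 over the children, estimating each child's value by Lemma 1 over its leaves. With $Cb^2/t^2$ samples we obtain a child $a$ and a number $\hat x$ such that $V(a)$ and $\hat x$ are within $t/4$ of $V(v)$, except with probability $1/32$. Suppose that this step succeeds.

If $\hat x\ge\theta$, return Max's strategy of moving to $a$. Its guarantee is at least $\theta-t/2$.

Otherwise every child has value at most $\theta+t/4$, and we find a reply for Min at each child in turn. An *attempt* uses Lemma 1 to select a leaf within $t/4$ of the child's minimum, with failure probability $1/4$. It then computes a $(t/4,1/(2048b))$-estimate of that leaf's mean. If the estimate is at most $\theta+3t/4$, adopt the leaf and go to the next child. Otherwise try again. Allow $64b$ attempts in all, and return an arbitrary strategy if they do not suffice.

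Each attempt adopts a leaf with probability at least $1/2$. By Markov's inequality, the attempts run out with probability at most $1/32$. With probability at least $31/32$, all the estimates of selected leaves are accurate, and then every adopted leaf has mean at most $\theta+t$. The total failure probability is at most $3/32$. The attempts cost at most $Cb(b+\log b)/t^2$. $\blacksquare$

## Appendix C. Proof of Lemma 3

*(i) Correctness.* We show by induction that a proposal at height $h$ fails to be $t_{h-1}$-valid with probability at most $2^{-h-1}$. Lemma 2 gives this for $h=2$.

An accurate check accepts every $t_{h-1}$-valid proposal and rejects every proposal that is not $t_h$-valid. So an iteration is accepted with probability $p\ge1-2^{-h}\ge3/4$. The iterations are independent and identically distributed. Hence the output fails to be $t_h$-valid with probability at most
$$\frac1p\cdot2^{-h-1}\cdot\frac{2^{-h-1}}b\le\frac{2^{-h-2}}b.$$
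A union bound over $b$ children completes the induction. Since $t_h\le\eta$, the stated error bound follows.

*(ii) Cost.* Give a strategy at a node weight $w=1$ if it belongs to the mover there, and $w=r$ otherwise. We find numbers $K_h\le C/\eta^2$ such that at height $h$,
$$\mathbb E[\text{cost of Solve}]\le K_h\lambda^h\,\mathbb E[w(\text{output})]. \tag{10}$$
For $h=2$, this follows from Lemma 2, (6) and $\lambda>b/2$.

For $h\ge3$, generate in advance an independent run of Solve at each child. Whether a child is called depends only on the random order and on the other runs. By (10) at height $h-1$, the expected cost of a proposal is therefore at most $K_{h-1}\lambda^{h-1}$ times the expected total weight of the outputs of the called children.

Condition on all the outputs. If none belongs to the mover at $v$, that total is $b=\lambda r$, and the proposal has weight $r$. Otherwise exactly one output of weight $r$ is used, and each output of weight 1 is used with probability at most $1/2$. The expected total is then at most $r+(b-1)/2=\lambda$, and the proposal has weight 1. Thus a proposal costs at most $K_{h-1}\lambda^h\,\mathbb E[w(\text{proposal})]$ in expectation.

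Put $W:=\mathbb E[w(\text{proposal})\mathbf 1\{\text{accepted}\}]\ge3/4$. Then
$$\mathbb E[w(\text{proposal})]\le W+2\cdot2^{-h}\le(1+3\cdot2^{-h})W,\qquad \mathbb E[w(\text{output})]=W/p.$$
Let $c_h$ bound the cost of a check. The expected cost of Solve is that of one iteration divided by $p$. So (10) holds with
$$K_h=(1+3\cdot2^{-h})K_{h-1}+2c_h/\lambda^h.$$
By (6), we may take $c_h\le Cb^{(h+1)/2}h^4(h+\log b)/\eta^2$. By (4),
$$\frac{b^{(h+1)/2}}{\lambda^h}=\frac{b^2}{\lambda^3}\Big(\frac{\sqrt b}\lambda\Big)^{h-3}\le\frac8b\Big(\frac8{11}\Big)^{(h-3)/2}.$$
Hence $\sum_{h\ge3}c_h/\lambda^h\le C/\eta^2$, uniformly in $b$. The product $\prod_h(1+3\cdot2^{-h})$ converges, so $K_h\le C/\eta^2$. Since $w<2$, this proves the cost bound.

*(iii) Search.* Some call to Solve fails with probability at most $1/16$. The sample limit is exceeded with probability at most $1/8$. $\blacksquare$

## Appendix D. Proof of Lemma 4

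*(i) Fixed confidence.* Iteration $j$ returns a strategy that is not $\eta$-valid with probability at most $\rho2^{-j}$. Each iteration, once reached, returns with probability at least $1/2$. By Lemma 3 and (6), the expected cost is at most
$$C\eta^{-2}\sum_{j\ge1}2^{1-j}\big(b\lambda^{D-1}+S(\ell+j)\big)\le C\eta^{-2}(M^\alpha+S\ell).$$

*(ii) Fixed budget: cost.* The candidates tried in a round partition a root strategy. By (6), a round's trials cost at most $CS/\eta^2$, so all trials cost at most $CS\ell/\eta^2$.

If the blocks are the nodes of height two, the calls to Search cost at most $Cnb^2/\eta^2\le CS\ell/\eta^2$, since $D\ge3$. Otherwise each block has at most $4b^{k+1}/\ell$ members, of height $D-k-1\ge2$. The calls then cost at most
$$C\eta^{-2}b^{k+1}\lambda^{D-k-1}=C\eta^{-2}M^\alpha r^{k+1}\le2C\eta^{-2}M^\alpha\ell^{1-\alpha}.$$

*(iii) Fixed budget: correctness.* For each block, generate in advance an i.i.d. sequence of candidates, each with its own infinite sequence of trials. Different blocks are independent.

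Call a candidate *bad* if it is not $\eta$-valid. Call it *permanent* if it is $\eta/2$-valid and its index never reaches zero. A candidate may be neither. By Lemma 3, a candidate is bad with probability at most $1/4$.

An $\eta/2$-valid candidate passes each trial with probability at least $7/8$, so its index reaches zero with probability at most $1/7$. Hence a candidate is permanent with probability at least $\frac34\cdot\frac67=\frac9{14}$.

A bad candidate passes with probability at most $1/8$, so its index reaches zero after an almost surely finite number $T$ of trials. Let $I_j$ be its index after $j$ trials. Since $2\cdot\frac18+\frac12\cdot\frac78<\frac34$, the process $(4/3)^j2^{I_j}$ is a supermartingale. Therefore $\mathbb E(4/3)^T\le2$.

Put $X=1+T$ for a bad candidate and $X=1$ for any other. Let $Y$ be the sum of $X$ over a block's candidates, up to and including its first permanent one. However the rounds unfold, $Y$ bounds both the number of calls to Search at that block and the number of trials of its bad candidates. We have
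$$\mathbb E\big[(4/3)^X\mathbf 1\{\text{not permanent}\}\big]\le\frac43\big(\mathbb P(\text{bad})+\mathbb P(\text{not permanent})\big)\le\frac{17}{21}.$$
Summing a geometric series gives $\mathbb E(4/3)^Y\le\frac43\cdot\frac{21}4=7$. There are at most $\ell$ blocks, so
$$\mathbb P\Big(\sum_{\text{blocks}}Y\ge n\Big)\le7^\ell(3/4)^{11\ell}\le e^{-\ell}=\rho.$$

Outside this event, the limit on calls to Search is never exceeded. A round whose root strategy is not $\eta$-valid includes a trial of a bad candidate, so there are fewer than $n$ such rounds. The named player owned the root strategy in at least $n$ rounds, and therefore owned an $\eta$-valid one. $\blacksquare$

## Appendix E. Proof of Lemma 5

We use two facts about independent priors on disjoint sets of leaves. First, the probability of a transcript is a product of a factor that depends only on the protocol and one factor for each set, namely the prior average of the likelihood of that set's outcomes. Second, once the priors of the other sets are fixed, a protocol on one set can simulate them and output the whole transcript. So Definition 5 applies to the samples in one set and the laws of the whole transcript.

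Let $P_0$, $P_i$ and $P_{ij}$ be the transcript laws when, respectively, no copy, copy $i$, and copies $i$ and $j$ are drawn from $\pi^1$, and the rest from $\pi^0$. Let $N_i$ count the samples in copy $i$, and put $d_i:=\mathrm{TV}(P_0,P_i)$. Hardness gives
$$\mathbb E_0N_i\ge u^0d_i,\qquad \mathbb E_iN_i\ge u^1d_i,\qquad \mathbb E_iN_j\ge u^0\,\mathrm{TV}(P_i,P_{ij})\quad(j\ne i). \tag{11}$$

We claim that
$$\mathrm{TV}(P_i,P_{ij})+\mathrm{TV}(P_j,P_{ij})\ge\tfrac12(d_i+d_j). \tag{12}$$
The probabilities of a transcript under $P_0,P_i,P_j,P_{ij}$ have the form $q\phi_0\psi_0$, $q\phi_1\psi_0$, $q\phi_0\psi_1$, $q\phi_1\psi_1$, with all factors nonnegative. We have
$$\phi_1|\psi_1-\psi_0|+\psi_1|\phi_1-\phi_0|\ \ge\ (\phi_1-\phi_0)^+\psi_0+\phi_0(\psi_1-\psi_0)^+. \tag{13}$$
This is immediate if the two differences have the same sign. If $\phi_1\ge\phi_0$ and $\psi_1<\psi_0$, the right side equals $(\phi_1-\phi_0)\psi_1+(\phi_1-\phi_0)(\psi_0-\psi_1)$, which is at most the left side. The remaining case is symmetric.

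Multiply (13) by $q$ and sum over transcripts. Since $\mathrm{TV}(P,P')=\frac12\sum|P-P'|=\sum(P-P')^+$, this gives (12).

Put $\bar d:=\frac1n\sum_id_i$. By (11), the expected cost under $\Pi^0$ is at least $nu^0\bar d$. By (11) and (12), the expected cost under $\Pi^1$ is at least
$$u^1\bar d+\frac{u^0}{n}\sum_{i<j}\frac{d_i+d_j}2=\Big(u^1+\frac{n-1}2u^0\Big)\bar d.$$
Finally, $\bar d\ge\mathrm{TV}\big(P_0,\frac1n\sum_iP_i\big)$ by convexity. $\blacksquare$

## Appendix F. Proof of Lemma 6

*(i) A parity on two moves.* Consider a node of height two, and view the leaves of each child as a row of length $b$. Call a leaf a *refutation* if it is won by the opponent of the mover. A move wins exactly when its row contains no refutation.

Take two rows, and two disjoint sets of $n:=\lfloor b/2\rfloor$ columns. For $s,t\in\{1,2\}$, let $\pi_{st}$ place exactly two refutations, independently. One lies in row $s$, at a uniform column of the first set. The other lies in row $t$, at a uniform column of the second set. One of the two moves wins if and only if $s=t$. Put
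$$\pi^1:=\tfrac12(\pi_{11}+\pi_{22}),\qquad \pi^0:=\tfrac12(\pi_{12}+\pi_{21}).$$

*(ii) Advantage is linear in cost.* Under $\pi_{st}$, a transcript has probability $P_{st}=q\phi_s\psi_t$, with one factor for each column set. Thus
$$\mathrm{TV}(P^0,P^1)=\tfrac14\sum q\,|\phi_1-\phi_2|\,|\psi_1-\psi_2|.$$
Factoring both differences of squares and applying the arithmetic–geometric mean inequality gives
$$|\phi_1-\phi_2||\psi_1-\psi_2|\le(\sqrt{\phi_1}-\sqrt{\phi_2})^2(\psi_1+\psi_2)+(\phi_1+\phi_2)(\sqrt{\psi_1}-\sqrt{\psi_2})^2.$$
Write $H(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$, which is at most $\mathrm{KL}(P\|P')$. Then
$$\mathrm{TV}(P^0,P^1)\le\tfrac14\sum_tH(P_{1t},P_{2t})+\tfrac14\sum_sH(P_{s1},P_{s2}). \tag{14}$$

Fix $t$, and with it the prior on the second column set. Let $i$ and $j$ range over the leaves of the first column set in rows 1 and 2, respectively. Let $P_i$, $P_j$ and $P_{i,j}$ be the transcript laws when the refutations in that set are $\{i\}$, $\{j\}$ and $\{i,j\}$. The triangle inequality for $\sqrt H$ and Lemma 10 give
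$$H(P_i,P_j)\le2\,\mathrm{KL}(P_i\|P_{i,j})+2\,\mathrm{KL}(P_j\|P_{i,j})=2\kappa(\mathbb E_iN_j+\mathbb E_jN_i).$$
Average over the $n^2$ pairs. If $N'$ counts the samples in the first column set, the joint convexity of $H$ yields
$$H(P_{1t},P_{2t})\le\frac{2\kappa}n\big(\mathbb E_{1t}N'+\mathbb E_{2t}N'\big).$$
The symmetric bound holds for the second column set. Substituting in (14), every protocol satisfies
$$\mathrm{TV}(P^0,P^1)\le\frac\kappa n\big(\mathbb E^0N+\mathbb E^1N\big). \tag{15}$$

*(iii) Separating the two costs.* Fix $x\in\{0,1\}$ and put $y=1-x$. Modify the protocol so that, when about to sample, it halts instead if the likelihood of its data under $\pi^y$ exceeds twice that under $\pi^x$. Mark the modified protocol with a tilde. It samples only after histories with likelihood ratio at most 2, so
$$\tilde{\mathbb E}^yN\le2\,\tilde{\mathbb E}^xN\le2\,\mathbb E^xN.$$

On halted transcripts, $\tilde P^y\le2(\tilde P^y-\tilde P^x)$. On the other transcripts the two protocols agree. Hence
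$$\mathrm{TV}(P^0,P^1)\le\sum_{\text{not halted}}(\tilde P^y-\tilde P^x)^++\sum_{\text{halted}}\tilde P^y\le2\,\mathrm{TV}(\tilde P^0,\tilde P^1).$$
Applying (15) to the modified protocol shows that $(\pi^0,\pi^1)$ is $(u,u)$-hard with $u=n/(6\kappa)$.

*(iv) Induction on the height.* Group the rows of the height-two node into $n$ pairs, and fill any leftover row with refutations. Lemma 5 gives losing and winning priors whose hardness parameters are both at least
$$\frac{nu}2\ge\frac{b^2}{108\kappa}\ge rQ_2.$$

Suppose that the claim holds at height $h$. The mover at height $h+1$ wins exactly when the mover at some child loses. Apply Lemma 5 to the $b$ children with their labels exchanged, so that $u^0=Q_h$ and $u^1=rQ_h$. By (4), the resulting parameters are
$$bQ_h=rQ_{h+1}\qquad\text{and}\qquad\Big(r+\frac{b-1}2\Big)Q_h=Q_{h+1}. \qquad\blacksquare$$

## Appendix G. Proof of Lemma 7

Given the transcript, the $m$ subtrees remain independent. Let $Z_i$ be the posterior mean of $2y_i-1$. It depends only on the history $\mathcal H_i$ of samples below node $i$. It suffices to show that $\mathbb E\prod_i|Z_i|\le4^{-m}$ at the end of the protocol.

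Put $\gamma:=48/Q_h$. For a history $\mathcal H$ in one subtree, define
$$\Phi(\mathcal H):=\sup\ \mathbb E\big[\,|Z_{\rm final}|\,e^{-\gamma N}\mid\mathcal H\big],$$
where the supremum is over protocols that continue in that subtree, and $N$ counts their further samples. Stopping at once shows that $|Z|\le\Phi$. Taking one sample and then continuing nearly optimally shows that a sample multiplies $\Phi$ by at most $e^\gamma$ in conditional expectation. Therefore $e^{-\gamma j}\prod_i\Phi(\mathcal H_i)$, evaluated after $j$ samples in total, is a supermartingale.

We next bound $\Phi(\emptyset)$. For a protocol on one subtree, $\mathbb E|Z_{\rm final}|=\mathrm{TV}(P^0,P^1)$. Stop it before it exceeds $Q_h/16$ samples. Lemma 6, applied to the stopped protocol, gives
$$\mathbb E\big[|Z_{\rm final}|\mathbf 1\{N\le Q_h/16\}\big]\le1/16.$$
When $N>Q_h/16$, we have $e^{-\gamma N}\le e^{-3}<1/16$. Hence $\Phi(\emptyset)\le1/8$.

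With at most $mQ_h/100$ samples, optional stopping now gives
$$\mathbb E\prod_i|Z_i|\le e^{0.48m}\,8^{-m}\le4^{-m}. \qquad\blacksquare$$

## Appendix H. Auxiliary Results

We use the following standard change of measure; see Kaufmann et al. (2016, Lemma 1 and its proof).

**Lemma 10.** Let two instances differ only at leaf $z$, where their laws are Bernoulli with Kullback–Leibler divergence $\kappa$. Let $P$ and $P'$ be the transcript laws of an algorithm that stops almost surely on both and has finite expected cost under $P$. Then
$$\mathrm{KL}(P\|P')=\kappa\,\mathbb E_PN_z.$$
If some event has probability at most $\delta<1/2$ under $P$ and at least $1-\delta$ under $P'$, this quantity is at least $\log(1/(2.4\delta))$.
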